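\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On Kac's Problem for Mixtures of Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

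\begin{abstract}
Let $L$ be the Laplace transform of a nonzero random variable $T\ge0$. Koirala's generalization of a problem of Kac asks when the operation $L(L^{-1}(x)+L^{-1}(y))$ on real characteristic functions obeys an analog of the Cram\'er--L\'evy theorem. We prove that it does whenever $T$ has all exponential moments, with no divisibility assumption on the factors. In particular, this property does not characterize multiplication. We construct counterexamples whenever the law with characteristic function $L(\xi^2)$ dominates a positive multiple of a Laplace law. These results settle the problem when the density of that law has an exponential decay rate in $[0,\infty]$. We also show that the analog holds for a Baire generic $L$, and give a quantitative form of Koirala's positive answer to the refined Kac problem.
\end{abstract}

\maketitle

\section{Introduction}

Problem 178 of the \emph{Scottish Book} \cite{Mau15}, entered by M.~Kac in 1938, asks whether two characteristic functions with
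\begin{equation}\label{eq:kac}
\frac1{f_1(\xi)}+\frac1{f_2(\xi)}=2+\xi^2\qquad(\xi\in\R)
\end{equation}
must both belong to centered Laplace laws. Koirala \cite{Koi26} showed that they need not. He proved that they do if they are real-valued and geometrically infinitely divisible, and he embedded the problem in the following family.

Let $\cL$ be the class of functions $L(s)=\bE e^{-sT}$, where $T\ge0$ and $\bP(T>0)>0$. Such an $L$ maps $[0,\infty)$ bijectively onto $I_L\coloneqq(\bP(T=0),1]$. Put
\[
\Phi_L(x,y)\coloneqq L\bigl(L^{-1}(x)+L^{-1}(y)\bigr),\qquad x,y\in I_L.
\]
For $L(s)=e^{-s}$ this is multiplication, and for $L(s)=(1+s)^{-1}$ it is Kac's operation. As in \cite[Proposition 4.2]{Koi26}, the \emph{indecomposable} exponents are the functions $\psi(\xi)=c\xi^2$ and $\psi(\xi)=c(1-\cos\tau\xi)$ with $c,\tau>0$.

\begin{problem}[{\cite[Questions 4.12 and 4.13]{Koi26}}]\label{problem}
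Call $L\in\cL$ \emph{rigid} if, for every indecomposable $\psi$, all characteristic functions $f_1,f_2$ with values in $I_L$ and
\begin{equation}\label{eq:main}
\Phi_L\bigl(f_1(\xi),f_2(\xi)\bigr)=L(\psi(\xi))\qquad(\xi\in\R)
\end{equation}
have the form $f_j=L(a_j\psi)$ with $a_j\ge0$ and $a_1+a_2=1$. Which $L$ are rigid? Is the exponential function the only one?
\end{problem}

Koirala's general theorem \cite[Theorem 4.5]{Koi26} gives $f_j=L(a_j\psi)$ under the additional hypothesis that both functions $L^{-1}\circ f_j$ are negative definite. Our aim is to find out when this hypothesis can be removed. The relevant object is
\[
p_L(x)\coloneqq\bE[\gamma_T(x);\,T>0],\qquad \gamma_t(x)\coloneqq(4\pi t)^{-1/2}e^{-x^2/4t},
\]
the density, away from the origin, of the law with characteristic function $L(\xi^2)$.

In Section~\ref{sec:counter} we show that $L$ is not rigid if $p_L(x)\ge ce^{-C|x|}$ for some $c,C>0$. Real-valued counterexamples were given in \cite{Koi26} for $L(s)=(1+s/n)^{-n}$, $n\in\N$. Section~\ref{sec:positive} contains our main result: \emph{$L$ is rigid if $\bE e^{sT}<\infty$ for all $s$}, that is, if $L$ is entire. This answers the second question of Problem~\ref{problem} in the negative. In Section~\ref{sec:general} we deduce that, whenever the limit
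\begin{equation}\label{eq:rate}
\theta_L\coloneqq\lim_{x\to\infty}\frac{-\log p_L(x)}{x}\in[0,\infty]
\end{equation}
exists, $L$ is rigid if and only if $\theta_L=\infty$. We also prove that a generic $L$ is rigid, and we obtain a stability estimate of optimal order for real solutions of \eqref{eq:kac}. The one case of Problem~\ref{problem} that we do not classify is that in which the quotient in \eqref{eq:rate} has finite lower limit and infinite upper limit. Appendix~\ref{sec:discrete} treats generating functions.

To our knowledge, the only functions previously known to be rigid are $L(s)=e^{-cs}$. For them rigidity follows from the decomposition theorems of Cram\'er, L\'evy and Raikov \cite{Cra36,Rai37,LO77}. Zinger and Linnik \cite{ZL55} extended Cram\'er's theorem to products of positive powers of characteristic functions, and our proof that the factors are entire adapts their method; see also \cite{Luk70}. In these classical cases the factors visibly have no zeros, so their logarithms are entire. For a general entire $L$ the inverse has branch points, and the main new step is to show that $L^{-1}\circ f_j$ is entire nevertheless. After that, we are in the setting of Marcinkiewicz's theorem and its extensions to composite functions by Ostrovskii (see \cite[Chapter II]{LO77}) and Miller \cite{Mil67}; see also Klonecki \cite{Klo70}. We prove directly the little that we need from this theory.

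\section{Counterexamples}\label{sec:counter}

Let $\cH$ be the real vector space of even entire functions that are real on $\R$, vanish at $0$, and are bounded on every horizontal strip. It is invariant under dilations and contains all the functions $1-\cos\tau\xi$. We perturb the exponent $\xi^2$ by a small element of $\cH$. The perturbed heat kernel need not be positive, but a saddle point estimate controls it uniformly in time.

\begin{lemma}\label{lem:kernel}
Let $A\ge4$ and $0<\eta\le1$. Suppose that $h\in\cH$ satisfies $|h|\le\eta$ and $|h''|\le1$ on the strip $|\Im\xi|\le A$. Then, for every $t>0$, the function $e^{-t(\xi^2+h(\xi))}$ is the Fourier transform of a real even Schwartz function $k_t$ with
\begin{equation}\label{eq:kernel}
k_t(x)\ge\tfrac12\gamma_t(\sqrt2\,x)-\eta e^{-A|x|/8}\qquad(x\in\R).
\end{equation}
\end{lemma}

\begin{proof}
All derivatives of $h$ are bounded on $\R$, so $e^{-t(\xi^2+h)}$ and $k_t$ are real even Schwartz functions. We may assume $x\ge0$. The function $\kappa(z)\coloneqq z^2-h(iz)$ is even, is real on $\R$, and satisfies $|\kappa''-2|\le1$ for $|\Re z|\le A$. Shifting the contour in the inversion formula gives
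\begin{equation}\label{eq:shift}
k_t(x)=\frac1{2\pi}\int_\R e^{t\kappa(y+i\xi)-(y+i\xi)x}\,d\xi\qquad(0\le y\le A).
\end{equation}

Suppose first that $x\le At$. Since $\kappa(0)=\kappa'(0)=0$ and $\kappa''\ge1$ on $[0,A]$, there is $y\in[0,A]$ with $\kappa'(y)=x/t$, and
\[
t\kappa(y)-yx\ge ty^2/2-yx\ge-x^2/2t.
\]
By Taylor's formula, $\kappa(y+i\xi)=\kappa(y)+i\xi x/t-\xi^2+r(\xi)$ with $|r(\xi)|\le\xi^2/2$. As $|e^{tr(\xi)}-1|\le e^{t\xi^2/2}-1$, we get
\[
k_t(x)\ge\frac{e^{t\kappa(y)-yx}}{2\pi}\int_\R\bigl(2e^{-t\xi^2}-e^{-t\xi^2/2}\bigr)\,d\xi
\ge(2-\sqrt2)\,\gamma_t(\sqrt2\,x),
\]
which implies \eqref{eq:kernel}.

Suppose next that $x>At$. Take $y=A/2$ and subtract from \eqref{eq:shift} the same formula with $h=0$. Since $|e^{-th}-1|\le\eta te^t$ on the strip,
\[
|k_t(x)-\gamma_t(x)|\le\frac{\eta te^t}{\sqrt{4\pi t}}\,e^{ty^2-yx}
\le\eta e^{t(y^2+2)-yx}\le\eta e^{(2/A-A/4)x}\le\eta e^{-Ax/8}.
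\]
This gives \eqref{eq:kernel} again, because $\gamma_t(x)\ge\gamma_t(\sqrt2\,x)$.
\end{proof}

\begin{theorem}\label{thm:counter}
Let $L\in\cL$ satisfy $p_L(x)\ge ce^{-C|x|}$ on $\R$ for some $c,C>0$. Let $0<a<1$ and $h\in\cH\setminus\{0\}$. For all real $\varepsilon\ne0$ of sufficiently small modulus,
\[
f_1(\xi)\coloneqq L\bigl(a\xi^2+\varepsilon h(\xi)\bigr),\qquad
f_2(\xi)\coloneqq L\bigl((1-a)\xi^2-\varepsilon h(\xi)\bigr)
\]
are characteristic functions with values in $I_L$ that satisfy \eqref{eq:main} with $\psi(\xi)=\xi^2$. Neither has the form $L(b\xi^2)$. In particular, $L$ is not rigid.
\end{theorem}

\begin{proof}
Put $A\coloneqq\max\{4,8\sqrt2\,C\}$ and $\eta\coloneqq\min\{1,c/2\}$, and let $h_0\in\cH$ satisfy the bounds in Lemma~\ref{lem:kernel}. Then $\xi^2+h_0(\xi)\ge\xi^2/2$ on $\R$. The corresponding kernels have integral $1$, so \eqref{eq:kernel} shows that they are bounded in $L^1(\R)$ uniformly in $t$. By Fubini's theorem, $L(\xi^2+h_0(\xi))$ is the Fourier transform of
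\[
\bP(T=0)\,\delta_0+\bE[k_T(x);\,T>0]\,dx.
\]
This measure has mass $1$, and its density is at least $\frac12p_L(\sqrt2\,x)-\eta e^{-A|x|/8}\ge0$. Hence $L(\xi^2+h_0(\xi))$ is a characteristic function.

For small $|\varepsilon|$ we may take $h_0(\xi)=\varepsilon h(\xi/\sqrt a)$ or $h_0(\xi)=-\varepsilon h(\xi/\sqrt{1-a})$. Rescaling $\xi$ shows that $f_1$ and $f_2$ are characteristic functions. Equation \eqref{eq:main} is clear. Finally, $h$ is bounded on $\R$ and nonzero, so it is not a multiple of $\xi^2$.
\end{proof}

\begin{example}
The function $p_L$ is positive, even, and decreasing on $(0,\infty)$, and
\[
p_L(x)\ge(8\pi x)^{-1/2}e^{-x/4}\,\bP(x\le T\le2x)\qquad(x>0).
\]
Thus Theorem~\ref{thm:counter} applies if $\bP(t\le T\le2t)\ge e^{-Ct}$ for all large $t$. This covers $L(s)=(1+s)^{-\alpha}$ for every $\alpha>0$. It also covers $(1+s^\beta)^{-\alpha}$ and $e^{-s^\beta}$ for $0<\beta<1$, since Karamata's Tauberian theorem then gives $\bP(T>t)\sim ct^{-\beta}$. So no function $L$ in the examples of \cite[Section 4]{Koi26} is rigid, apart from $e^{-s}$. The choice $h=1-\cos\xi$, $\varepsilon>0$, shows moreover that for these $L$ it is not enough to assume that one of the functions $L^{-1}\circ f_j$ is negative definite.
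\end{example}

\section{A positive result under exponential moments}\label{sec:positive}

We allow any number of factors, each with its own function $L$. The factors may be complex-valued, and the equation is required only near the origin.

Throughout this section, $L_j(s)=\bE e^{-sT_j}$, $1\le j\le n$, are elements of $\cL$ with $\bE e^{sT_j}<\infty$ for all $s\in\R$. As $L_j'(0)\neq0$, the inverse $L_j^{-1}$ extends holomorphically to a neighborhood of $1$. Let $f_j$ be the characteristic function of a random variable $X_j$, let $\psi$ be entire, and assume that
\begin{gather}
\sum_{j=1}^nL_j^{-1}\bigl(f_j(\xi)\bigr)=\psi(\xi)\qquad\text{for all real $\xi$ near $0$},\label{eq:local}\\
\bP(T_j=0)<\bE e^{yX_j}\le\infty\qquad\text{for all $y\in\R$ and all $j$}.\label{eq:atom}
\end{gather}
Condition \eqref{eq:atom} is automatic if $T_j>0$ almost surely. It is also automatic if $f_j$ is real-valued, since then $\bE e^{yX_j}=\bE\cosh(yX_j)\ge1$.

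\begin{theorem}\label{thm:main}
Let $L_1,\dots,L_n\in\cL$ be entire, and assume \eqref{eq:local} and \eqref{eq:atom}.
\begin{enumerate}
\item If $\psi$ is a polynomial, then there are $a_j\ge0$ and $b_j\in\R$ such that
\[
f_j(\xi)=L_j(a_j\xi^2-ib_j\xi),\qquad\psi(\xi)=\sum_j(a_j\xi^2-ib_j\xi)\qquad(\xi\in\R).
\]
If $f_j$ is real-valued, then $b_j=0$.
\item If $\psi(\xi)=c(1-\cos\tau\xi)$ with $c,\tau>0$, and all $f_j$ are real-valued, then $f_j=L_j(a_j\psi)$ with $a_j\ge0$ and $\sum_ja_j=1$.
\end{enumerate}
In particular, every entire $L\in\cL$ is rigid.
\end{theorem}

For the proof we write
\[
M_j(w)\coloneqq\bE e^{wT_j},\qquad F_j(z)\coloneqq\bE e^{zX_j},\qquad K(z)\coloneqq-\psi(-iz).
\]
The entire function $M_j$ has positive derivative on $\R$ and maps $\R$ onto $(\bP(T_j=0),\infty)$. Equation \eqref{eq:local} reads $\sum_jM_j^{-1}(F_j(i\xi))=K(i\xi)$.

\subsection{The factors are entire}

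We begin with a nonlinear version of the moment argument of \cite{ZL55}.

\begin{lemma}\label{lem:moments}
Let $g_1,\dots,g_n$ be the characteristic functions of $Y_1,\dots,Y_n$. Let $\Lambda_j$ be holomorphic near $1$ with $c_j\coloneqq\Lambda_j'(1)>0$, and let $H$ be holomorphic near $0$. If
\begin{equation}\label{eq:lambda}
\sum_j\Lambda_j(g_j(\xi))=H(i\xi)
\end{equation}
for all real $\xi$ near $0$, then $\bE e^{r|Y_j|}<\infty$ for some $r>0$ and all $j$.
\end{lemma}

\begin{proof}
Subtracting constants, we may assume that $\Lambda_j(1)=0$ and $H(0)=0$.

\emph{Second moments.} Taking even parts in \eqref{eq:lambda} gives, for small $\xi$,
\[
\sum_jc_j\bigl(1-\Re g_j(\xi)\bigr)\le C\xi^2+C\sum_j|g_j(\xi)-1|^2.
\]
Splitting the expectation at $|Y_j|=R$ and using the Cauchy--Schwarz inequality, we have
\[
|g_j(\xi)-1|^2\le2R^2\xi^2+4\,\bP(|Y_j|>R)\bigl(1-\Re g_j(\xi)\bigr).
\]
For a large fixed $R$ the last term can be absorbed. Hence $1-\Re g_j(\xi)=O(\xi^2)$, and $\bE Y_j^2<\infty$ by Fatou's lemma.

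\emph{Higher moments.} Suppose that $k\ge1$ and $\bE Y_j^{2k}<\infty$ for all $j$. Write $g_j=P_j+r_j$, where $P_j$ is the Taylor polynomial of order $2k$. Then $r_j(\xi)=o(\xi^{2k})$ and $r_j(-\xi)=\overline{r_j(\xi)}$. Expanding $\Lambda_j$ at $P_j(\xi)$, we find constants $d_j\in\C$ with
\[
H(i\xi)-\sum_j\Lambda_j(P_j(\xi))=\sum_j(c_j+d_j\xi)\,r_j(\xi)+O(\xi^{2k+2}).
\]
The left side is holomorphic and is $o(\xi^{2k})$, so its even part is $O(\xi^{2k+2})$. Therefore
\begin{equation}\label{eq:even}
\sum_j\bigl(c_j\Re r_j(\xi)+id_j\xi\Im r_j(\xi)\bigr)=O(\xi^{2k+2}).
\end{equation}
Let $m(u)\coloneqq\min\{u^{2k},u^{2k+2}\}$. There are $c,C>0$ such that, for real $u$,
\begin{align*}
(-1)^{k+1}\Bigl(\cos u-\sum_{l=0}^k\frac{(-1)^lu^{2l}}{(2l)!}\Bigr)&\ge c\,m(u),\\
|u|\,\Bigl|\sin u-\sum_{l=0}^{k-1}\frac{(-1)^lu^{2l+1}}{(2l+1)!}\Bigr|&\le C\,m(u).
\end{align*}
Indeed, both bounds hold near $0$ and near infinity, and the first left side is positive for $u\ne0$, being the $2k$-fold iterated integral of $1-\cos u$ from $0$. It follows that
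\[
(-1)^{k+1}\Re r_j(\xi)\ge c\,\bE m(\xi Y_j),\qquad
|\xi\Im r_j(\xi)|\le CR^{2k+1}\xi^{2k+2}+\frac CR\,\bE m(\xi Y_j)
\]
for every $R>0$. With $R$ large, \eqref{eq:even} yields $\bE m(\xi Y_j)=O(\xi^{2k+2})$. Fatou's lemma gives $\bE Y_j^{2k+2}<\infty$. Thus all moments are finite.

\emph{Convergence.} Put $\mu_{j,k}\coloneqq\bE Y_j^k/k!$ and $U_j(z)\coloneqq\sum_{k\ge1}\mu_{j,k}z^k$. If $\lambda_{j,l}$ are the Taylor coefficients of $\Lambda_j$ at $1$, then \eqref{eq:lambda} gives the identity of formal power series
\begin{equation}\label{eq:formal}
\sum_jc_jU_j=H-\sum_j\sum_{l\ge2}\lambda_{j,l}U_j^l.
\end{equation}
By the Cauchy--Schwarz inequality, $|\mu_{j,2k-1}|\le(2\mu_{j,2k-2}\,\mu_{j,2k})^{1/2}$ for $k\ge2$. Hence, for $r\ge0$,
\[
S_N(r)\coloneqq\sum_j\sum_{k=1}^{2N}|\mu_{j,k}|r^k\le r\sum_j|\mu_{j,1}|+3\sum_j\sum_{k=1}^N\mu_{j,2k}r^{2k}.
\]
Since $c_j>0$ and $\mu_{j,2k}\ge0$, the last sum can be estimated by comparing the coefficients of $z^2,z^4,\dots,z^{2N}$ in \eqref{eq:formal}. We obtain $C\ge1$ and $0<\delta\le1/(2C)$, independent of $N$, such that
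\[
S_N(r)\le Cr+CS_N(r)^2\qquad\text{whenever }r\le\delta\text{ and }S_N(r)\le\delta.
\]
For $r\le r_0\coloneqq\delta/(4C)$, the bound $S_N(r)\le\delta$ thus implies $S_N(r)\le2Cr\le\delta/2$. As $S_N$ is continuous and $S_N(0)=0$, we get $S_N(r_0)\le\delta$ for every $N$. Hence $\bE\cosh(r_0Y_j)<\infty$.
\end{proof}

\begin{lemma}\label{lem:entire}
The functions $F_j$ are entire. The functions $\varphi_j\coloneqq M_j^{-1}\circ F_j$ are real analytic on $\R$, vanish at $0$, and satisfy $\sum_j\varphi_j=K$ on $\R$.
\end{lemma}

\begin{proof}
Let $J$ be the interior of the real interval on which all $F_j$ are finite. By Lemma~\ref{lem:moments}, $0\in J$. By \eqref{eq:atom}, each $\varphi_j$ is defined and real analytic on $J$. By \eqref{eq:local} and the identity theorem, $\sum_j\varphi_j=K$ on $J$. It remains to show that $J=\R$.

Suppose that $\beta\coloneqq\sup J<\infty$. Fatou's lemma gives
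\[
\liminf_{y\uparrow\beta}F_j(y)\ge F_j(\beta)>\bP(T_j=0).
\]
So each $\varphi_j$ is bounded below on $[0,\beta)$. Their sum is bounded, so they are also bounded above, and $F_j(\beta)<\infty$. Thus $F_j$ is continuous on the closed strip $0\le\Re z\le\beta$ and holomorphic inside.

Extend the real inverse $M_j^{-1}$ holomorphically to a neighborhood of $F_j(\beta)$. The identity $\sum_jM_j^{-1}(F_j(z))=K(z)$ holds on a real segment to the left of $\beta$. It therefore holds on a small left half-disc centered at $\beta$, and by continuity on its vertical diameter. Apply Lemma~\ref{lem:moments} with
\[
g_j(\xi)=\frac{F_j(\beta+i\xi)}{F_j(\beta)},\qquad\Lambda_j(u)=M_j^{-1}(F_j(\beta)u),\qquad H(z)=K(\beta+z).
\]
Here $g_j$ is the characteristic function of the law of $X_j$ tilted by $e^{\beta x}$. We find that all $F_j$ are finite at some point beyond $\beta$, a contradiction. The left endpoint of $J$ is treated in the same way.
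\end{proof}

\subsection{The exponents are entire}

To continue the $\varphi_j$ to the complex plane, we study the overdetermined system
\begin{equation}\label{eq:system}
M_j(w_j)=F_j(z)\quad(1\le j\le n),\qquad\sum_jw_j=K(z).
\end{equation}
Let $\Pi_j\coloneqq\{\omega\in i\R:e^{\omega T_j}=1\text{ a.s.}\}$. This is a closed proper subgroup of $i\R$, hence discrete. The key observation is that over a real point, \eqref{eq:system} has only one solution up to these periods.

\begin{lemma}\label{lem:fiber}
If $z=y$ is real and $w\in\C^n$ satisfies \eqref{eq:system}, then $w_j-\varphi_j(y)\in\Pi_j$ for all $j$.
\end{lemma}

\begin{proof}
We have $M_j(\varphi_j(y))=|M_j(w_j)|\le M_j(\Re w_j)$, so $\varphi_j(y)\le\Re w_j$. Both sides sum to $K(y)$, so $\Re w_j=\varphi_j(y)$ for every $j$. Then $M_j(w_j)=M_j(\Re w_j)$, and taking real parts gives
\[
\bE\bigl[e^{T_j\Re w_j}\bigl(1-\cos(T_j\Im w_j)\bigr)\bigr]=0.
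\]
Hence $i\Im w_j\in\Pi_j$.
\end{proof}

We carry this uniqueness off the real axis along Brownian paths. Planar Brownian motion is neighborhood recurrent, hits every line, and almost surely avoids any countable set not containing its starting point. We also use three standard theorems; see \cite[Chapters 7 and 8]{MP10} and \cite[Section 3.6]{Ran95}.
\begin{itemize}
\item (L\'evy) If $F$ is a nonconstant entire function and $Z$ is a planar Brownian motion, then $F(Z_t)$ is a planar Brownian motion run with the clock $\int_0^t|F'(Z_s)|^2\,ds$. This clock tends to infinity, by recurrence.
\item (Kakutani) A closed set that is almost surely never hit by a planar Brownian motion has zero logarithmic capacity.
\item A closed set $E$ of zero logarithmic capacity has empty interior. For any open disc $D$, every bounded holomorphic function on $D\setminus E$ extends holomorphically to $D$.
\end{itemize}
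The next lemma is a Brownian form of Iversen's classical theorem on inverses of entire functions. For this way of using Brownian motion in function theory, see Davis \cite{Dav79}.

\begin{lemma}\label{lem:lift}
Let $M$ and $F$ be entire, and let $w$ be a holomorphic germ at $z_0$ with $M\circ w=F$ and $M'(w(z_0))\ne0$. Then $w$ can be continued analytically, for all time, along almost every Brownian path started at $z_0$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the germ of $M^{-1}$ that sends $F(z_0)$ to $w(z_0)$, so that $w=\Lambda\circ F$. We may assume that $F$ is nonconstant. Let $W$ and $Z$ be Brownian motions started at $w(z_0)$ and $z_0$. Almost surely $W$ avoids the zeros of $M'$, and then the local inverses of $M$ at the points $W_t$ continue $\Lambda$ along the path $M(W)$.

The paths along which $\Lambda$ can be continued for all time form a Borel set, because continuability up to a fixed time is an open condition. This set is invariant under time changes. By L\'evy's theorem, $M(W)$ and $F(Z)$ are both time changes of a Brownian motion started at $F(z_0)$. Hence, almost surely, $\Lambda$ can be continued along $F(Z)$, and so $\Lambda\circ F$ can be continued along $Z$.
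\end{proof}

\begin{proposition}\label{prop:entire}
Each $\varphi_j$ extends to an entire function, and $M_j\circ\varphi_j=F_j$ and $\sum_j\varphi_j=K$ on $\C$.
\end{proposition}

\begin{proof}
A \emph{local solution} at $z$ is an $n$-tuple of holomorphic germs at $z$ satisfying \eqref{eq:system}. Analytic continuation takes local solutions to local solutions. Let $\Omega$ be the open set of points at which a local solution exists. It contains $\R$, by Lemma~\ref{lem:entire}. Applying Lemma~\ref{lem:lift} to the germs of the $\varphi_j$ at $0$, we see that Brownian motion started at $0$ almost surely stays in $\Omega$. Thus $E\coloneqq\C\setminus\Omega$ has zero capacity.

\emph{Uniqueness up to periods.} Let $w$ and $\widetilde w$ be holomorphic solutions of \eqref{eq:system} on a disc. Choose a point $z_0$ of the disc at which $M_j'\circ w_j\neq0$ for every nonconstant component $w_j$, and likewise for $\widetilde w$. Constant components can be continued along any path. Since Brownian motion hits $\R$, Lemma~\ref{lem:lift} provides a path from $z_0$ to a real point $y$ along which all components of $w$ and $\widetilde w$ can be continued. By Lemma~\ref{lem:fiber}, the continuation of $w_j-\widetilde w_j$ takes values in the discrete set $\Pi_j$ on a real interval around $y$. So it is constant. Therefore $w_j-\widetilde w_j$ is a constant in $\Pi_j$ on the original disc.

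If $\Pi_j=\{0\}$, put $u_j\coloneqq w_j$ and $Q_j\coloneqq M_j$. Otherwise $\Pi_j=(2\pi i/\tau_j)\Z$ for some $\tau_j>0$, and $T_j/\tau_j$ is integer-valued. In this case put $u_j\coloneqq e^{\tau_jw_j}$ and $Q_j(u)\coloneqq\bE u^{T_j/\tau_j}$. In both cases $u_j$ does not depend on the choice of local solution. So $u_j$ is a holomorphic function on $\Omega$ with $Q_j\circ u_j=F_j$. Moreover, $Q_j$ is entire and tends to $+\infty$ along the positive axis.

\emph{Removal of $E$.} Fix an open disc $D$, and choose $b>0$ such that $Q_j(u)>\sup_D|F_j|$ for all real $u\ge b$. On $D\setminus E$ the function $u_j$ omits a neighborhood of $b$. Hence $v\coloneqq1/(u_j-b)$ is bounded there and extends holomorphically to $D$. By continuity, $Q_j(b+1/v)=F_j$ wherever $v\ne0$. If $v$ had a zero, then by the open mapping theorem it would take a positive real value, contrary to the choice of $b$. So $u_j$ extends holomorphically to $D$, and hence to $\C$.

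\emph{Conclusion.} On $\Omega$, the derivative $w_j'$ equals $u_j'$ in the first case and $u_j'/(\tau_ju_j)$ in the second. These functions are meromorphic on $\C$, and any poles they have are simple with positive residue. Their sum is the entire function $K'$, so they have no poles. They agree with $\varphi_j'$ on $\R$, so each $\varphi_j$ has an entire extension. The two identities follow from the identity theorem.
\end{proof}

\subsection{Growth of the exponents}

Since $|F_j(z)|\le F_j(\Re z)$ and $M_j$ is increasing on $\R$, we have for all $z\in\C$
\begin{equation}\label{eq:ridge}
\varphi_j(z)\in\R\quad\Longrightarrow\quad\varphi_j(z)\le\varphi_j(\Re z).
\end{equation}

\begin{lemma}\label{lem:growth}
There is $C>0$ such that, for all $z\in\C$ and $r=1+|z|$,
\[
|\varphi_j(z)|\le Cr^2\Bigl(r^2+\max_{-r\le y\le r}|K(y)|\Bigr).
\]
\end{lemma}

\begin{proof}
We first show that $\varphi_j(y)\ge-C(1+y^2)$ on $\R$. By symmetry it suffices to consider $y\to+\infty$. If $\bP(X_j>0)>0$, then $\varphi_j(y)\ge0$ for large $y$. Otherwise $\varphi_j\le0$ on $[0,\infty)$, and by \eqref{eq:ridge} the function $1-\varphi_j$ omits $(-\infty,0]$ in the right half-plane. Its principal square root has positive real part there. Harnack's inequality gives $\sqrt{1-\varphi_j(y)}\le y\sqrt{1-\varphi_j(1)}$ for $y\ge1$, as required.

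Since $\sum_j\varphi_j=K$, these lower bounds imply
\[
b\coloneqq1+\max_{-r\le y\le r}\varphi_j(y)\le Cr^2+\max_{-r\le y\le r}|K(y)|.
\]
By \eqref{eq:ridge}, $\varphi_j$ omits the ray $[b,\infty)$ on the disc of radius $r$ about $0$. The map $\zeta\mapsto4b\zeta/(1+\zeta)^2$ takes the unit disc conformally onto the complement of that ray. As $\varphi_j(0)=0$, the Schwarz lemma gives
\[
|\varphi_j(z)|\le\frac{4b|z|/r}{(1-|z|/r)^2}\le4br^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:entire}, $f_j(\xi)=L_j(-\varphi_j(i\xi))$ for all real $\xi$. If $f_j$ is real-valued, then $F_j$ and $\varphi_j$ are even.

(1) By Lemma~\ref{lem:growth}, $\varphi_j$ is a polynomial. It has real coefficients and no constant term. Suppose that its leading term $\alpha z^d$ has $d\ge3$, or has $d=2$ and $\alpha<0$. Then $\alpha e^{id\vartheta}>0$ for some real $\vartheta\notin\pi\Z$. By Rouch\'e's theorem, as $t\to+\infty$ the equation $\varphi_j(z)=t$ has a root $z_t=(t/|\alpha|)^{1/d}(e^{i\vartheta}+o(1))$. For large $t$,
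\[
\varphi_j(\Re z_t)\le\bigl(|\cos\vartheta|^d+o(1)\bigr)t<t=\varphi_j(z_t),
\]
which contradicts \eqref{eq:ridge}. Hence $\varphi_j(z)=a_jz^2+b_jz$ with $a_j\ge0$ and $b_j\in\R$. This proves (1).

(2) Here $K(z)=c(\cosh\tau z-1)$. Each $\varphi_j$ is even, hence real on the imaginary axis. From $M_j(\varphi_j(i\xi))=f_j(\xi)\le1$ we get $\varphi_j(i\xi)\le0$. At $\xi=2\pi/\tau$ these numbers sum to $0$. So $f_j(2\pi/\tau)=1$, and $f_j$ has period $2\pi/\tau$. As $M_j$ is injective on $\R$, the entire function $\varphi_j$ has period $2\pi i/\tau$. Thus $\varphi_j(z)=\sum_{k\in\Z}\alpha_ke^{k\tau z}$. On a period strip, Lemma~\ref{lem:growth} gives
\[
|\varphi_j(z)|\le C(1+|\Re z|)^2e^{\tau|\Re z|},
\]
so $\alpha_k=0$ for $|k|\ge2$. Since $\varphi_j$ is even and vanishes at $0$, it equals $a_jK$ for some real $a_j$. The relations $\varphi_j(i\xi)\le0$ and $\sum_j\varphi_j=K$ give $a_j\ge0$ and $\sum_ja_j=1$.

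Finally, solutions of \eqref{eq:main} with values in $I_L$ are real-valued, and so they satisfy \eqref{eq:local} and \eqref{eq:atom} with $n=2$ and $L_1=L_2=L$. Rigidity follows from (1) and (2).
\end{proof}

\begin{example}
Every bounded $T$ gives a rigid function. Two instances are $(1-e^{-s})/s$ and $(e^{-s}+e^{-2s})/2$. For both of them $T>0$, so Theorem~\ref{thm:main}(1) also determines all complex-valued solutions. A Poisson variable $T$ gives the rigid function $\exp(e^{-s}-1)$. For $L_j(s)=e^{-s/\alpha_j}$ and quadratic $\psi$, we recover the theorem of Zinger and Linnik for an identity $\prod_jf_j^{\alpha_j}=e^{-\psi}$ on an interval around $0$.
\end{example}

\begin{remark}
\begin{enumerate}
\item All the functions in Theorem~\ref{thm:main}(1) occur. Indeed, $L(a\xi^2-ib\xi)$ is the characteristic function of $bT+\sqrt{2aT}\,N$, where $N$ is standard normal and independent of $T$.
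\item Condition \eqref{eq:atom} is necessary for the conclusion, since $M_j>\bP(T_j=0)$ on $\R$. It does not follow from \eqref{eq:local}. For $L_1(s)=L_2(s)=(1+e^{-s})/2$ and $\psi(\xi)=\xi^2$, equation \eqref{eq:local} becomes $(2f_1-1)(2f_2-1)=e^{-\xi^2}$. It is solved by the characteristic functions
\[
f_1(\xi)=e^{-i\xi},\qquad f_2(\xi)=\frac12+\frac12e^{-\xi^2}\sum_{k\ge1}2^{-k}e^{ik\xi},
\]
and the first of these violates \eqref{eq:atom}.
\end{enumerate}
\end{remark}

\section{Some consequences and complements}\label{sec:general}

The two preceding sections combine into a criterion.

\begin{theorem}\label{thm:dichotomy}
Let $L\in\cL$, and suppose that the limit $\theta_L$ in \eqref{eq:rate} exists in $[0,\infty]$. Then
\[
L\text{ is rigid}\iff\theta_L=\infty\iff\bE e^{sT}<\infty\text{ for all }s\in\R.
\]
\end{theorem}

\begin{proof}
We have $\int_\R e^{yx}p_L(x)\,dx=\bE[e^{y^2T};\,T>0]$. Since $p_L$ is even and decreasing on $(0,\infty)$, these integrals are all finite exactly when $\theta_L=\infty$. In that case $L$ is rigid by Theorem~\ref{thm:main}. If $\theta_L<\infty$, then $p_L(x)\ge ce^{-(\theta_L+1)|x|}$ for some $c>0$, and Theorem~\ref{thm:counter} applies.
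\end{proof}

\subsection{Generic rigidity}

Without the existence of $\theta_L$, rigidity does not imply that $T$ has exponential moments. To see this, identify $\cL$ with the set of laws on $[0,\infty)$ other than $\delta_0$, with the weak topology. It is an open subset of a Polish space, so Baire's theorem applies.

\begin{proposition}\label{prop:generic}
The rigid functions form a dense $G_\delta$ subset of $\cL$. Moreover, there are rigid functions with $\bE\log(1+T)=\infty$.
\end{proposition}

\begin{proof}
Rescaling $\xi$, we need only test rigidity on the exponents in the sets
\[
\Psi_k\coloneqq\{\xi^2\}\cup\{c(1-\cos\xi):1/k\le c\le k\},\qquad k\in\N.
\]
Let $B_k$ be the set of $L$ for which there are $\psi\in\Psi_k$, functions $\psi_1,\psi_2\ge0$ with sum $\psi$, and a point $\xi\in[-k,k]$, such that both $f_j=L(\psi_j)$ are characteristic functions and
\begin{equation}\label{eq:defect}
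|\psi_1(\xi)\psi(1)-\psi_1(1)\psi(\xi)|\ge1/k.
\end{equation}
Since $\psi(1)>0$, the nonrigid functions are exactly the elements of $\bigcup_kB_k$.

We claim that $B_k$ is closed. Let $L^{(m)}\in B_k$ converge to $L\in\cL$. The convergence is then locally uniform on $[0,\infty)$. Mark the corresponding data with a superscript $(m)$. Along a subsequence, $\xi^{(m)}\to\xi$ and $\psi^{(m)}\to\psi\in\Psi_k$ locally uniformly. We have
\[
1\ge f_j^{(m)}\ge L^{(m)}(\psi^{(m)})\longrightarrow L(\psi),
\]
and the limit is continuous with value $1$ at $0$. By the truncation inequality for characteristic functions, the laws belonging to $f_j^{(m)}$ are tight. Along a further subsequence, $f_j^{(m)}$ converges locally uniformly to a characteristic function $f_j$.

If $x_m\to x$, then the sequence $\psi_j^{(m)}(x_m)$ is bounded, and each of its limit points $s$ satisfies $L(s)=f_j(x)$. So $f_j$ takes values in $I_L$, and $\psi_j^{(m)}(x_m)\to\psi_j(x)\coloneqq L^{-1}(f_j(x))$. Both $\psi_1+\psi_2=\psi$ and \eqref{eq:defect} therefore hold in the limit. This proves the claim.

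The rigid functions thus form a $G_\delta$ set. It is dense, because by Theorem~\ref{thm:main} it contains all compactly supported laws. The sets $\{\bE\log(1+T)>k\}$ are open and dense as well, and Baire's theorem gives the last assertion.
\end{proof}

\subsection{Stability in Kac's problem}

Kac's function $(1+s)^{-1}$ is not rigid, so for it some hypothesis on the factors is needed. For $q\in(0,1)$, call $f$ \emph{$q$-geometrically divisible} if $f=qg/(1-(1-q)g)$ for some characteristic function $g$. Geometric infinite divisibility \cite{KMM84} is this property for every $q$. We show that a single value of $q$ already gives an approximate conclusion.

\begin{proposition}\label{prop:stability}
Let $L\in\cL$ with $\bE T^2<\infty$, and put $C_L\coloneqq\bE T^2/(2\,\bE T)$. Let $\psi_1,\psi_2\ge0$ satisfy $\psi_1(\xi)+\psi_2(\xi)=\xi^2$ on $\R$. If $L(q\psi_1)$ and $L(q\psi_2)$ are characteristic functions for some $q>0$, then the limits $a_j\coloneqq\lim_{\xi\to0}\psi_j(\xi)/\xi^2$ exist, and
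\[
|\psi_j(\xi)-a_j\xi^2|\le C_L\,q\,\xi^4\qquad(\xi\in\R,\ j=1,2).
\]
\end{proposition}

\begin{proof}
Put $g_j\coloneqq L(q\psi_j)$. The inequalities $u-u^2/2\le1-e^{-u}\le u$ for $u\ge0$, together with $\psi_j\le\xi^2$, give
\[
\psi_j(\xi)-C_Lq\xi^4\le\frac{1-g_j(\xi)}{q\,\bE T}\le\psi_j(\xi)\le\xi^2.
\]
So the symmetric law of $g_j$ has a finite variance $v_j$, and the limit $a_j$ exists and equals $v_j/(2q\,\bE T)$. Since $1-g_j(\xi)\le v_j\xi^2/2$, we get $\psi_j(\xi)-a_j\xi^2\le C_Lq\xi^4$ for $j=1,2$. The two left sides sum to zero, because $a_1+a_2=1$. This gives the lower bounds.
\end{proof}

\begin{corollary}\label{cor:kac}
Let $f_1,f_2$ be real-valued characteristic functions satisfying \eqref{eq:kac}, and suppose that both are $q$-geometrically divisible for some $q\in(0,1)$. Then there are $a_1,a_2\ge0$, depending only on $f_1,f_2$, with $a_1+a_2=1$ and
\[
\Bigl|\frac1{f_j(\xi)}-(1+a_j\xi^2)\Bigr|\le q\,\xi^4\qquad(\xi\in\R,\ j=1,2).
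\]
The factor $q$ is optimal up to an absolute constant.
\end{corollary}

\begin{proof}
The functions $f_j$ do not vanish, so they take values in $(0,1]$. Let $L(s)=(1+s)^{-1}$, for which $C_L=1$, and let $\psi_j=1/f_j-1$. The relation $f_j=qg_j/(1-(1-q)g_j)$ is equivalent to $g_j=L(q\psi_j)$. So Proposition~\ref{prop:stability} gives the bound.

For optimality, take $h(\xi)=(1-\cos\xi)^2$. By Theorem~\ref{thm:counter}, fix $\varepsilon>0$ such that $L(\xi^2/2\pm\varepsilon h(\xi))$ are characteristic functions. For $q\in(0,1)$ set $\psi_{1,2}(\xi)=\xi^2/2\pm\varepsilon h(\sqrt q\,\xi)/q$. Then $g_j=L(q\psi_j)$ is a characteristic function, and so is $f_j=L(\psi_j)=\sum_{k\ge1}q(1-q)^{k-1}g_j^k$. These $f_j$ satisfy the hypotheses, and $|\psi_j(\xi)-\xi^2/2|\sim\varepsilon q\xi^4/4$ as $\xi\to0$.
\end{proof}

Letting $q\to0$ recovers \cite[Theorem 3.4]{Koi26}, with the degenerate case $a_j=0$ allowed. The last example shows that no fixed $q$ suffices for the exact conclusion.

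\subsection{An open question}

Theorems~\ref{thm:counter} and~\ref{thm:main} decide Problem~\ref{problem} unless
\[
\liminf_{x\to\infty}\frac{-\log p_L(x)}x<\limsup_{x\to\infty}\frac{-\log p_L(x)}x=\infty.
\]
The heavy-tailed rigid functions of Proposition~\ref{prop:generic} belong to this class. We do not know whether it contains a nonrigid function.

\begin{question}
Is $L\in\cL$ rigid whenever $p_L$ admits no lower bound $ce^{-C|x|}$ with $c,C>0$?
\end{question}

\appendix

\section{A discrete analog}\label{sec:discrete}

For entire $L$ and the exponent $\lambda(1-u)$, the same method removes the Bernstein function hypothesis from \cite[Theorem A.4]{Koi26}. The case $L(s)=e^{-s}$ is Raikov's theorem \cite{Rai37}.

\begin{theorem}
Let $L\in\cL$ be entire and let $\lambda>0$. Let $G_1,G_2$ be probability generating functions that map $[0,1]$ into $I_L$ and satisfy
\[
\Phi_L(G_1(u),G_2(u))=L(\lambda(1-u))\qquad(0\le u\le1).
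\]
Then $G_j(u)=L(a_j\lambda(1-u))$ with $a_j\ge0$ and $a_1+a_2=1$.
\end{theorem}

\begin{proof}
Put $M(w)=L(-w)$, $F_j(z)=G_j(e^z)$ and $K(z)=\lambda(e^z-1)$. The identity $\sum_jM^{-1}(F_j(z))=K(z)$ holds for real $z\le0$. It therefore holds on a small left half-disc centered at $0$, and on its vertical diameter. This is \eqref{eq:local} with $\psi(\xi)=\lambda(1-e^{i\xi})$. Condition \eqref{eq:atom} holds because $F_j(y)\in I_L$ for $y\le0$ and $F_j(y)\ge1$ for $y\ge0$.

By Proposition~\ref{prop:entire}, $\varphi_j=M^{-1}\circ F_j$ extends to an entire function. Since $G_j(0)\in I_L$, the function $M^{-1}\circ G_j$ is holomorphic near $0$. So $\varphi_j$ has period $2\pi i$, and $\varphi_j(z)=\sum_{k\ge0}\alpha_ke^{kz}$. Lemma~\ref{lem:growth} gives $\alpha_k=0$ for $k\ge2$. As $\varphi_j$ vanishes at $0$ and is nondecreasing on $\R$, we get $\varphi_j=a_jK$ with $a_j\ge0$. Finally, $\varphi_1+\varphi_2=K$ gives $a_1+a_2=1$.
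\end{proof}

\begin{thebibliography}{KMM84}

\bibitem[Cra36]{Cra36}
H.~Cram\'er, \emph{\"Uber eine Eigenschaft der normalen Verteilungsfunktion}, Math. Z. \textbf{41} (1936), 405--414.

\bibitem[Dav79]{Dav79}
B.~Davis, \emph{Brownian motion and analytic functions}, Ann. Probab. \textbf{7} (1979), 913--932.

\bibitem[KMM84]{KMM84}
L.~B. Klebanov, G.~M. Maniya, and I.~A. Melamed, \emph{A problem of V.~M. Zolotarev and analogues of infinitely divisible and stable distributions in a scheme for summation of a random number of random variables}, Teor. Veroyatnost. i Primenen. \textbf{29} (1984), 757--760.

\bibitem[Klo70]{Klo70}
W.~Klonecki, \emph{Mixtures and characteristic functions}, Proc. Nat. Acad. Sci. U.S.A. \textbf{65} (1970), 831--836.

\bibitem[Koi26]{Koi26}
R.~Koirala, \emph{On a problem of M.~Kac on Laplace distributions}, arXiv:2604.04882, 2026.

\bibitem[LO77]{LO77}
Yu.~V. Linnik and I.~V. Ostrovskii, \emph{Decomposition of random variables and vectors}, Translations of Mathematical Monographs, vol.~48, American Mathematical Society, Providence, RI, 1977.

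\bibitem[Luk70]{Luk70}
E.~Lukacs, \emph{Characteristic functions}, second ed., Hafner, New York, 1970.

\bibitem[Mau15]{Mau15}
R.~D. Mauldin (ed.), \emph{The Scottish Book}, second ed., Birkh\"auser/Springer, Cham, 2015.

\bibitem[Mil67]{Mil67}
H.~D. Miller, \emph{Generalization of a theorem of Marcinkiewicz}, Pacific J. Math. \textbf{20} (1967), 261--274.

\bibitem[MP10]{MP10}
P.~M\"orters and Y.~Peres, \emph{Brownian motion}, Cambridge University Press, Cambridge, 2010.

\bibitem[Rai37]{Rai37}
D.~Raikov, \emph{On the decomposition of Poisson laws}, Dokl. Akad. Nauk SSSR \textbf{14} (1937), 9--12.

\bibitem[Ran95]{Ran95}
T.~Ransford, \emph{Potential theory in the complex plane}, Cambridge University Press, Cambridge, 1995.

\bibitem[ZL55]{ZL55}
A.~A. Zinger and Yu.~V. Linnik, \emph{On an analytic generalization of a theorem of Cram\'er and its application}, Vestnik Leningrad. Univ. \textbf{10} (1955), no.~11, 51--56.

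\end{thebibliography}

\end{document}
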